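\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Stable Identifiability of Non-negative Contrastive Learning\\ at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative Contrastive Learning (NCL) is known to recover the posteriors of latent classes when each class has an anchor sample, the encoder has one coordinate per class, and the loss is minimized exactly. We remove all three requirements. We give a necessary and sufficient condition on the data under which every non-negative encoder, of any sufficient width, with excess loss $\varepsilon$ recovers the posteriors to error $O(\sqrt\varepsilon)$ after duplicate coordinates are merged. The constant does not depend on the width. When the condition fails, no rate better than $\varepsilon^{1/4}$ is possible. The condition is strictly weaker than sufficient scattering, the standard relaxation of anchors, and it covers compositional data in which every sample is an almost even mixture. For $m$ classes with anchors of mass $\alpha$, we show that the worst-case error is $\Theta(\sqrt{m\varepsilon}/\alpha)$. We also show that extra width can destroy uniqueness, and that for full-rank models the largest width at which this can first happen is exactly $m(m+1)/2-1$.
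\end{abstract}

\section{Introduction}

Contrastive objectives depend on features only through inner products, so they give no meaning to individual coordinates. \citet{wang2024} proposed Non-negative Contrastive Learning (NCL), which breaks this symmetry by requiring non-negative features. Their identifiability theorem explains why the resulting coordinates are interpretable. If each latent class has an \emph{anchor}, that is, a sample belonging to that class alone, then the optimal features are the rescaled class posteriors, up to order.

That theorem concerns exact minimizers with exactly as many coordinates as there are classes. A trained encoder is only approximately optimal, and its width is chosen without knowing the number of classes. Anchors may also be absent, as when every image shows both an object and a background. The sufficiently scattered condition of \citet{huang2014} relaxes the anchor requirement, but their uniqueness theorem keeps the other two restrictions.

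In this paper, we determine exactly when a small NCL loss forces accurate features at all widths. Our contributions are the following.
\begin{itemize}
\item \textbf{An exact condition.} We characterize the data models for which the feature error is $O(\sqrt\varepsilon)$ at every width, and show that all other models have error at least of order $\varepsilon^{1/4}$ (Theorem~\ref{thm:main}, our main result).
\item \textbf{Weaker assumptions.} The condition follows from anchors, from sufficient scattering, and from a separation property that can hold when both fail (Theorem~\ref{thm:sufficient}).
\item \textbf{Sharp quantitative bounds.} Under the original anchor assumption, we find the worst-case error up to a universal factor (Theorem~\ref{thm:anchor}). We also find the exact width up to which spurious optima can first appear (Theorem~\ref{thm:width}).
\end{itemize}

\section{Background on Non-negative Contrastive Learning}

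We use the setting of \citet{wang2024}. The sample space $\gX$ has $N$ elements, and there are $m\ge2$ latent classes. All samples and classes have positive probability, and the distributions $\gP(\cdot|c)$ are distinct. Throughout, positive pairs follow the model of \citet{arora2019}.

\begin{assumption}[Latent classes]\label{ass:latent}
Positive pairs have law $\gP(x,x')=\sum_c\gP(c)\gP(x|c)\gP(x'|c)$.
\end{assumption}

An encoder of \emph{width} $k\ge m$ is any map $f:\gX\to\R^k_+$. NCL minimizes over such maps the spectral loss of \citet{haochen2021},
\[
\gL(f)=-2\,\E_{x,x^+}f(x)^\top f(x^+)+\E_{x,x^-}\big(f(x)^\top f(x^-)\big)^2,
\]
where $(x,x^+)$ is a positive pair and $x,x^-$ are independent. The target features are $\phi_c(x)=\gP(c|x)/\sqrt{\gP(c)}$.

\textbf{Matrix Form.} Let $F\in\R_+^{N\times k}$ and $\Phi\in\R_+^{N\times m}$ have rows $\sqrt{\gP(x)}f(x)^\top$ and $\sqrt{\gP(x)}\phi(x)^\top$. The entries of $\Phi\Phi^\top$ are $\gP(x,x')/\sqrt{\gP(x)\gP(x')}$. This matrix is similar to a stochastic one, so $\|\Phi\|_\op=1$. Expanding the square shows that the excess loss is
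\begin{equation}\label{eq:excess}
\gE(f):=\gL(f)-\gL(\phi)=\|FF^\top-\Phi\Phi^\top\|_F^2 .
\end{equation}

\textbf{Known Guarantees.} Theorem~5 of \citet{wang2024} states that if every class $c$ has a sample with $\gP(c|x)=1$, then each minimizer of width $m$ is a permutation of $\phi$. Put
\[
K=\{t\in\R^m:\Phi t\ge0\}.
\]
The matrix $\Phi$ is \emph{sufficiently scattered} if $\one^\top t\ge\|t\|_2$ for all $t\in K$, with equality only for multiples of coordinate vectors. By the uniqueness theorem of \citet{huang2014} for symmetric non-negative matrix factorization (NMF), this weaker condition gives the same conclusion.

\subsection{Limitations of Guarantees at Width $m$}

A wide encoder can always spread one class over several coordinates. Let
\[
\gW_k=\{W\in\R_+^{m\times k}:WW^\top=I\}.
\]
The rows of such a matrix have disjoint supports, and $\gW_m$ is the set of permutation matrices. Every $f=W^\top\phi$ is a minimizer, and each of its coordinates is a multiple of one posterior. We call the model \emph{identifiable at width $k$} if there are no other minimizers of that width. The next theorem shows that identifiability at width $m$ does not extend automatically to larger widths.

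\begin{theorem}[Critical width]\label{thm:width}
Let $m\ge3$ and $k^*=m(m+1)/2-1$.
\begin{enumerate}
\item[(i)] If $\Phi$ has rank $m$ and the model is identifiable at width $k^*$, then it is identifiable at every width.
\item[(ii)] Some model with $\Phi$ of rank $m$ is identifiable at all widths $m\le k<k^*$, but not at width $k^*$.
\end{enumerate}
\end{theorem}

Related work is discussed in Appendix~\ref{app:related}, and all theorems are proved in Appendix~\ref{app:proofs}.

\section{Stable Identifiability}

A matrix $W\in\gW_k$ can also merge coordinates: each entry of $Wf$ is a non-negative weighted sum over its own group of features. We measure the feature error by
\begin{equation}\label{eq:d}
d(f)=\min_{W\in\gW_k}\big(\E_x\|Wf(x)-\phi(x)\|^2\big)^{1/2}=\min_{W\in\gW_k}\|FW^\top-\Phi\|_F .
\end{equation}
For $k=m$, this is the $L^2$ distance to $\phi$ up to permutation. Merging cannot undo a rotation, because no coordinate may serve two classes.

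\begin{definition}[Stable identifiability]
A model is stably identifiable if there is a constant $C$ such that $d(f)\le C\sqrt{\gE(f)}$ for every $k\ge m$ and every $f:\gX\to\R_+^k$.
\end{definition}

The exponent $1/2$ is the best possible, as $f=(1+s)\phi$ with $s\to0$ shows.

\textbf{Individual Coordinates.} The error $d$ also controls the features before merging. Write $d=d(f)$ and $\delta=\sqrt{\gE(f)}$. Let $W$ attain \eqref{eq:d}, and put $\Pi=I-W^\top W$. Then $F-\Phi W=(FW^\top-\Phi)W+F\Pi$ and $(F\Pi)(F\Pi)^\top=FF^\top-(FW^\top)(FW^\top)^\top$. Hence
\begin{equation}\label{eq:individual}
\|F-\Phi W\|_\op\le d+\sqrt{\delta+2d+d^2}.
\end{equation}
So stable identifiability implies identifiability at every width. It also implies that, as $\gE\to0$, each coordinate of $f$ is within $O(\gE^{1/4})$ of a multiple of one posterior in $L^2$.

\section{Theoretical Properties of Near-Optimal Encoders}

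\subsection{Assumptions}

Let $b_c$ be column $c$ of $\Phi$, let $S_c=\{x:\gP(c|x)>0\}$ be its support, and let $Z_c=\gX\setminus S_c$. We call $\R_+b_1,\dots,\R_+b_m$ the \emph{class rays}. The following condition takes the place of the anchor assumption.

\begin{assumption}[Certificate]\label{ass:cert}
There is a symmetric matrix $Q\in\R^{N\times N}$ such that
\begin{enumerate}
\item[(C1)] $g^\top Qg\ge0$ for all $g\in\R_+^N$, with equality exactly on the class rays;
\item[(C2)] $(Qb_c)_x>0$ for all $c$ and all $x\in Z_c$.
\end{enumerate}
In addition,
\begin{enumerate}
\item[(C3)] if $H\in\R^{N\times m}$ vanishes wherever $\Phi$ does and $\Phi H^\top+H\Phi^\top=0$, then $H=0$.
\end{enumerate}
\end{assumption}

Condition (C1) gives a quadratic penalty that vanishes only on features representing a single class. Its sum over all coordinates is $\langle Q,FF^\top\rangle$, which the loss controls. Condition (C2) says that activating a feature outside its class is penalized to first order. Condition (C3) is a linear-algebra test: changing the non-zero entries of $\Phi$ must change the similarities to first order.

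\subsection{Feature Identifiability}

Our main theorem shows that this condition is exact. It makes no assumption on the rank of $\Phi$.

\begin{theorem}[Main theorem]\label{thm:main}
A model is stably identifiable if and only if Assumption~\ref{ass:cert} holds. More precisely:
\begin{enumerate}
\item[(i)] If it holds, there is a constant $C$, depending only on $\Phi$, such that
\[
d(f)\le C\,\gE(f)^{1/2}\qquad\text{for all }k\ge m\text{ and all }f:\gX\to\R^k_+ .
\]
\item[(ii)] If it fails, there are $\gamma>0$ and encoders $f_s$ of one fixed width such that $\gE(f_s)\to0$ as $s\downarrow0$, while
\[
d(f_s)>0\quad\text{and}\quad d(f_s)\ge\gamma\,\gE(f_s)^{1/4}.
\]
\end{enumerate}
\end{theorem}

There is therefore a gap between the two regimes. Suppose that at each width, near the optimum, $d\le C_k\,\gE^{\theta_k}$ for some $\theta_k>1/4$. Then the bound holds with exponent $1/2$ and a single constant for all widths.

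\textbf{Remark.} Uniqueness alone does not imply stability. Take five equally likely classes, with class $c$ uniform on the samples $\{c,c+1\}$ modulo $5$, so that $b_c=(e_c+e_{c+1})/2$. A cyclic bidiagonal factor is the unique non-negative factor of its Gram matrix, up to reordering and splitting columns, exactly when its two diagonals have equal products \citep[Corollary~4.4]{shaked2020}. This model is therefore identifiable at every width. However, the matrix $H$ with columns $e_c-e_{c+1}$ violates (C3), so case (ii) applies.

\subsection{Optimal Error with Anchors}

Under the assumptions of \citet{wang2024}, we can determine the worst-case constant. Define the anchor mass by
\[
\alpha=\min_c\gP(A_c\,|\,c),\qquad A_c=\{x:\gP(c|x)=1\}.
\]
Their anchor assumption says precisely that $\alpha>0$.

\begin{theorem}[Sharp bound with anchors]\label{thm:anchor}
\leavevmode
\begin{enumerate}
\item[(i)] If $\alpha>0$, then every encoder of any width $k\ge m$ with $\gE(f)<\alpha^2/m$ satisfies
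\[
d(f)\le 30\,\frac{\sqrt{m\,\gE(f)}}{\alpha}.
\]
If $m$ identically zero coordinates are appended to $f$, this holds with no restriction on $\gE(f)$.
\item[(ii)] For all $m\ge3$, $0<\alpha\le1/2$ and $0<\varepsilon\le\alpha^2$, there are a model with anchor mass $\alpha$ and an encoder with $\gE(f)=\varepsilon$ and $d(f)\ge\sqrt{m\varepsilon}/(42\alpha)$.
\end{enumerate}
\end{theorem}

Thus the mean squared error per class is at most $900\,\gE(f)/\alpha^2$, whatever the numbers of samples, classes and coordinates.

\subsection{Downstream Generalization}

Suppose the classes are partitioned into sets $\mathcal C_y$, one for each observed label $y$. \citet{wang2024} show that a linear head on $\phi$ is Bayes optimal. Composing their head with a merging matrix gives a guarantee for every encoder.

\begin{corollary}
Every encoder $f$ admits a non-negative linear head, in which each coordinate contributes to at most one label, whose classification error exceeds the Bayes error by at most $\sqrt2\,d(f)$. Under Assumption~\ref{ass:cert}, this is at most $C\sqrt{2\gE(f)}$.
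\end{corollary}
\begin{proof}
Let $V_{yc}=\sqrt{\gP(c)}\,1_{c\in\mathcal C_y}$. Then $\|V\|_\op\le1$ and $V\phi(x)=(\gP(y|x))_y$. Use the head $VW$, where $W$ attains \eqref{eq:d}. The excess error at $x$ is zero if the prediction equals the Bayes label. Otherwise it is at most the sum of the absolute score errors at these two labels, and hence at most $\sqrt2\,\|Wf(x)-\phi(x)\|$. Take expectations.
\end{proof}

\section{Applications}

We now verify Assumption~\ref{ass:cert} for families of models without anchors.

\subsection{Scattered and Separated Classes}

\begin{definition}[Pairwise separation]
The classes are pairwise separated if for all $a\ne c$ there are sets $U,U'\subseteq\gX$ such that $\gP(x,x')=0$ on $U\times U'$, $e_a\in\operatorname{span}\phi(U)$, and $e_c\in\operatorname{span}\phi(U')$.
\end{definition}

Anchors are the special case in which $U$ and $U'$ are single samples. In general, a class only needs to be isolated by a signed combination of mixed samples.

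\begin{theorem}\label{thm:sufficient}
Assumption~\ref{ass:cert} holds if some symmetric $m\times m$ matrix $M$ with zero diagonal satisfies
\begin{equation}\label{eq:star}
t^\top Mt\ \ge\ \sum_{a\ne c}|t_at_c|\qquad\text{for all }t\in K.
\end{equation}
Such a matrix exists in each of the following cases:
\begin{enumerate}
\item[(a)] $\Phi$ is sufficiently scattered after some positive rescaling of its columns;
\item[(b)] the classes are pairwise separated.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this contains the uniqueness theorems of \citet{wang2024} and, for symmetric NMF, \citet{huang2014}, as the case $k=m$, $\gE=0$.

\subsection{Compositional Data}

\textbf{Setup.} Divide the classes into $r\ge2$ groups $G_1,\dots,G_r$, such as objects, backgrounds and styles, with at least two classes in each group. Every sample has positive posterior on exactly one class from each group. Every such combination of classes occurs with $r$ linearly independent posterior vectors. These vectors may all be arbitrarily close to the even mixture.

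\textbf{Results.} The samples of one combination span the corresponding $r$ coordinates. Any two distinct classes lie in two disjoint combinations. The classes are thus pairwise separated, and the model is stably identifiable.

This model has no anchors, and it need not be sufficiently scattered. Suppose that the posterior weights $p_1,p_2$ of $G_1,G_2$ satisfy $|p_1-p_2|\le\eta(p_1+p_2)$ on every sample, where $\eta<1/\sqrt m$. With $G=G_1\cup G_2$, the two vectors
\[
t^\pm=\pm(\one_{G_1}-\one_{G_2})+\eta\one_G
\]
have non-negative inner product with every posterior vector. If some column rescaling of $\Phi$ were sufficiently scattered, there would be a positive vector $\lambda$ with $\lambda^\top t^\pm\ge\|\diag(\lambda)t^\pm\|_2$. Adding these inequalities and using the triangle inequality gives $\eta\|\lambda_G\|_1\ge\|\lambda_G\|_2$, which is impossible. Hence Assumption~\ref{ass:cert} is strictly weaker than sufficient scattering, even when rescaling is allowed.

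\section{Extension to Broader Scenarios}

\textbf{Large Sample Spaces.} The sample space is typically enormous. It suffices, however, to verify stability on a coarse description of the data, and the constant then does not involve $N$.

\begin{corollary}\label{cor:coarse}
Partition $\gX$ into cells, and consider the model in which only the cell of a sample is observed. Suppose that its matrix $\bar\Phi$ has $m$-th singular value $\sigma>0$, and that it is stably identifiable with constant $C_0$. Then the original model is stably identifiable with constant $(4\sqrt m+8C_0)/\sigma^2$.
\end{corollary}

\textbf{Approximate Latent Classes.} Suppose the true pair distribution has the same marginals as a model satisfying Assumption~\ref{ass:cert}, and its normalized co-occurrence matrix $\bar A$ obeys $\|\bar A-\Phi\Phi^\top\|_F\le\zeta$. Let $f$ be within $\varepsilon$ of the optimal true loss at its width. Comparison with $\phi$ gives $\|FF^\top-\bar A\|_F^2\le\zeta^2+\varepsilon$. Theorem~\ref{thm:main} then yields $d(f)\le C(2\zeta+\sqrt\varepsilon)$.

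\section{Conclusion}

We characterized the latent class models for which a small NCL loss forces accurate features at every width. The condition goes beyond anchors and sufficient scattering, and in the anchor case we determined the worst-case error up to a universal factor. The results concern the population spectral loss. They do not address InfoNCE or the convergence of training. The constant in Theorem~\ref{thm:main} is not explicit in general, and we do not claim an efficient test for (C1).

\appendix

\section{Related Work}\label{app:related}

The closest work is \citet{wang2024}, whose model and target features we use and whose identifiability theorem we strengthen.

\textbf{Relationship to NMF Identifiability.} Anchors go back to \citet{donoho2003}. They combined anchors with a factorial sampling scheme, which resembles our anchor-free compositional example. Anchors are used for symmetric NMF by \citet{mao2017} and for non-negative dual encoders by \citet{zhao2026}. Sufficient scattering is due to \citet{huang2014}. Some later papers replace its equality clause by the requirement that only permutations among orthogonal matrices have all columns in $K$. For symmetric NMF, that requirement simply restates uniqueness at width $m$. Noise bounds are known for other procedures, including separable NMF algorithms \citep{arora2012} and minimum-volume NMF under a strengthened scattering condition \citep{barbarino2025}. Our bounds concern all approximate minimizers of the unregularized symmetric loss.

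\textbf{Relationship to Complete Positivity and Rigidity.} Exact minimizers of arbitrary width are the completely positive factorizations of $\Phi\Phi^\top$. Confining their columns to the zeros of a copositive matrix, as in (C1), is an established device. It is used by \citet{shaked2020}, who also characterizes uniqueness for matrices with triangle-free graphs. \citet{kostyukova2024} studies perturbations of complementary copositive and completely positive pairs. \citet{krone2019} characterize infinitesimal rigidity when the width equals the rank, and ask for an analogue of the stress matrices of rigidity theory \citep{connelly1982}. For symmetric factorizations, $Q$ plays such a role. The new content of Theorem~\ref{thm:main} is the global error bound, uniform in the width, together with its converse.

\textbf{Relationship to Error Bounds.} Conditions (C2) and (C3) are analogues of strict complementarity and nondegeneracy in semidefinite programming \citep{alizadeh1997}. In that setting, degeneracy is known to reduce error bound exponents \citep{sturm2000}; see \citet{ding2026} for overparameterized factorizations without sign constraints. The proof of Theorem~\ref{thm:anchor} rounds each column to its largest entry, a step used in error bounds for non-negative orthogonality constraints \citep{jiang2023,chen2025}. Those bounds concern the distance before merging and have square-root order in general. The distance after merging is linear in the residual.

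\section{Proofs}\label{app:proofs}

We write $\delta=\sqrt{\gE(f)}$, $d=d(f)$, and $F_j$ for column $j$ of $F$. Unlabelled vector norms are Euclidean, and $J$ is an all-ones matrix. Since $\|F\|_\op^2\le1+\delta$, we always have
\begin{equation}\label{eq:crude}
d\le\sqrt m\,(\sqrt{1+\delta}+1)\le3\sqrt m\,\max(1,\delta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}
When $\Phi$ has rank $m$, the minimizers are the matrices $F=\Phi T$ where $TT^\top=I$ and all columns $t_j$ of $T$ lie in $K$. Call $T$ \emph{spurious} if some column is off the coordinate axes. Since $-e_c\notin K$, a matrix $T$ that is not spurious lies in $\gW_k$. So identifiability at width $k$ means that no spurious $T$ has $k$ columns. A spurious $T$ stays spurious when zero columns are added.

\textbf{Part (i).} Take a spurious $T$ with the fewest columns, say $k$. We must show that $k\le k^*$.

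The matrices $t_jt_j^\top$ are linearly independent. Otherwise, take a relation $\sum_j\lambda_jt_jt_j^\top=0$, with its sign chosen so that $\lambda_j\ge0$ for one off-axis column. Taking traces shows that some $\lambda_j$ is negative. Reweighting the terms by $1+s\lambda_j$, and increasing $s$ until a weight vanishes, gives a smaller spurious matrix. Hence $k\le k^*+1$.

Suppose that $k=k^*+1$, so the $t_jt_j^\top$ form a basis of the symmetric matrices. Some axis $\R e_c$ contains no column, since otherwise $I$ would have two expansions in this basis. At least $k-m\ge3$ columns are off the axes. Their images modulo $\R e_c$ are non-zero, and three non-zero vectors cannot be pairwise negative multiples of one another. So the segment between two of these columns, say $t_1$ and $t_2$, misses $\R e_c$.

Move $t_1$ towards $t_2$ along this segment, which lies in $K$. Consider the property that the $k$ rank-one matrices form a basis in which $I$ has positive coefficients. It is an open property that holds at the start and fails at the end. While it holds, the trace bounds the coefficients. At the first point of failure, $I$ is therefore a non-negative combination of the $k$ matrices, and either a coefficient is zero or the matrices are dependent. In both cases $k-1$ of them suffice, by Carath\'eodory's theorem for cones. None of the vectors lies on $\R e_c$, whereas $I_{cc}=1$. The resulting factorization is thus spurious, contradicting minimality.

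\textbf{Part (ii).} Let $\kappa=m-1+\sqrt{(m-1)(m-2)/2}$, so that
\begin{equation}\label{eq:kappa}
\kappa^2-2(m-1)\kappa+\tbinom m2=0.
\end{equation}
For each pair $p=\{a,c\}$ of classes, put $t_p=\kappa(e_a+e_c)-\one$. By \eqref{eq:kappa}, $\one^\top t_p=\|t_p\|$. Let $K_0$ be the cone generated by the $e_c$ and the $t_p$. By the triangle inequality, $\one^\top t\ge\|t\|$ on $K_0$, with equality only on the generating rays. Write $K_0=\{t:\Phi_0t\ge0\}$, where $\Phi_0$ has no zero row. Then $\Phi_0\ge0$ because $e_c\in K_0$, and $\Phi_0$ has rank $m$ because $K_0$ contains no line.

Let $\Lambda=\diag(1,\sqrt2,\dots,\sqrt2)$, and let $v_x$ be the rows of $\Phi_0\Lambda$. Put $u=\sum_xv_x/\|\sum_xv_x\|$, and define a model by $\gP(x)\propto u^\top v_x$ and $\gP(c|x)=u_cv_{xc}/u^\top v_x$. Then $\gP(c)=u_c^2$ and $\phi(x)=v_x/u^\top v_x$, so $K=\Lambda^{-1}K_0$.

Minimizers now correspond to matrices $T'=\Lambda T$ with columns in $K_0$ and $T'T'^\top=\Lambda^2$. As $\Lambda^2$ is diagonal, the sum of $(\one^\top t)^2-\|t\|^2$ over the columns of $T'$ is zero. Every column thus lies on a generating ray, and
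\[
\Lambda^2=\diag(w)+\sum_p\lambda_pt_pt_p^\top,\qquad w,\lambda\ge0.
\]
The off-diagonal entry of $t_pt_p^\top$ at the pair $q$ is $1-\kappa|p\cap q|+\kappa^21_{p=q}$. Hence
\[
(J-\kappa\Gamma^\top\Gamma+\kappa^2I)\lambda=0,
\]
where $\Gamma$ is the vertex--edge incidence matrix of the complete graph. Since $\Gamma\Gamma^\top=(m-2)I+J$, the matrix $\Gamma^\top\Gamma$ has eigenvalue $2(m-1)$ on constant vectors, and eigenvalues in $\{m-2,0\}$ on their orthogonal complement. By \eqref{eq:kappa} and $\kappa>m-2$, the solutions $\lambda$ are exactly the constant vectors.

By symmetry, the solutions of the full system are then $\sum_p\lambda_pt_pt_p^\top=\mu I$ and $w=(1-\mu,2-\mu,\dots,2-\mu)$, for $0\le\mu\le1$. A spurious solution has $\mu>0$, so it needs at least $\binom m2+m-1=k^*$ columns. The choice $\mu=1$ attains this number.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

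In this subsection, the constants in $O(\cdot)$ depend on the model but never on the width.

Let $V_c$ be the space of vectors supported on $S_c$ and orthogonal to $b_c$. Relative to a class $c$, every $g\in\R^N_+$ has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
g=tb_c+z+y,\qquad t\ge0,\quad z\in V_c,\quad y\ge0\text{ supported on }Z_c.
\end{equation}
Define
\[
\rho_c(g)=t\|y\|_1+\|z\|^2+\|y\|^2,\qquad\rho(g)=\min_c\rho_c(g),\qquad D(F)=\sum_j\rho(F_j).
\]
Each $\rho_c$ is continuous, homogeneous of degree two, and zero exactly on $\R_+b_c$. The class rays are distinct because the distributions $\gP(\cdot|c)$ are. Consequently $\rho=\rho_c$ near $b_c$.

The first lemma replaces the merged error by this sum over coordinates.

\begin{lemma}\label{lem:compare}
Let $\delta\le1$. Then (a) $D(F)=O(d+\delta)$, and (b) if (C3) holds, $d=O(D(F)+\delta)$.
\end{lemma}
\begin{proof}
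By \eqref{eq:crude}, $d=O(1)$.

(a) Let $W$ attain \eqref{eq:d}, and write its column $j$ as $w_je_{c(j)}$ with $w_j\ge0$. Put $r_j=F_j-w_jb_{c(j)}$. By \eqref{eq:individual},
\[
\sum_j\|r_j\|^2\le N\|F-\Phi W\|_\op^2=O(d+\delta).
\]
Decompose $F_j$ relative to $c(j)$. Then $r_j=(t_j-w_j)b_{c(j)}+z_j+y_j$ is an orthogonal sum, so
\[
\rho(F_j)\le w_j\|y_j\|_1+O(\|r_j\|^2).
\]
Since $y_j\ge0$, the sum $\sum_{j:c(j)=c}w_j\|y_j\|_1$ is the $\ell_1$ norm, on $Z_c$, of column $c$ of $FW^\top-\Phi$. It is at most $\sqrt N\,d$. Summing over $j$ proves (a).

(b) Put $\eta=D(F)+\delta$. Decompose each $F_j$ relative to a class $c(j)$ attaining $\rho(F_j)$. With sums over $\{j:c(j)=c\}$, set
\[
\tau_c=\sum t_j^2,\qquad u_c=\sum t_jz_j,\qquad v_c=\sum t_jy_j.
\]
Then $\|v_c\|\le\eta$. Let $H$ have columns $\frac12(\tau_c-1)b_c+u_c$, which are supported on $S_c$. Expanding gives
\[
FF^\top-\Phi\Phi^\top=\Phi H^\top+H\Phi^\top+\sum_c(b_cv_c^\top+v_cb_c^\top)+\sum_j(z_j+y_j)(z_j+y_j)^\top .
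\]
The left side and the last two sums are $O(\eta)$. By (C3), $H=O(\eta)$. Since $u_c\perp b_c$, it follows that $|\tau_c-1|+\|u_c\|=O(\eta)$.

If $\eta$ is below a suitable constant, then all $\tau_c\ge1/2$, and $W_{cj}=1_{c(j)=c}\,t_j/\sqrt{\tau_c}$ defines a matrix in $\gW_k$. Column $c$ of $FW^\top$ is
\[
\sqrt{\tau_c}\,b_c+(u_c+v_c)/\sqrt{\tau_c}=b_c+O(\eta).
\]
For larger $\eta$, the claim follows from $d=O(1)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $Q$ be symmetric and positive definite on $V_c$. Suppose that $Qb_c$ is zero on $S_c$ and positive on $Z_c$. Then there is $a>0$ such that $g^\top Qg\ge a\rho_c(g)$ for all $g\ge0$ near $b_c/\|b_c\|$.
\end{lemma}
\begin{proof}
Use \eqref{eq:decomp}, and apply Young's inequality to $z^\top Qy$. For some $a,A>0$,
\[
g^\top Qg=2t\,y^\top Qb_c+z^\top Qz+2z^\top Qy+y^\top Qy\ge2at\|y\|_1+a\|z\|^2-A\|y\|^2.
\]
Near $b_c/\|b_c\|$, the coefficient $t$ is bounded below and $y$ is small, so $(A+a)\|y\|^2\le at\|y\|_1$.
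\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $z$ is supported on $S_c$, then $b_c+sz\ge0$ for small $|s|$. By (C1), the quadratic form of $Q$ along this segment is minimized at $s=0$. So $Qb_c$ vanishes on $S_c$, and the form equals $s^2z^\top Qz$. For non-zero $z\in V_c$ and small $s\ne0$, the vector $b_c+sz$ lies on no class ray. Hence $Q$ is positive definite on $V_c$.

By (C2), Lemma~\ref{lem:local} applies near each point $b_c/\|b_c\|$. On the rest of the non-negative unit sphere, $g^\top Qg$ has a positive minimum by (C1) and compactness. By homogeneity, there is $a>0$ with $g^\top Qg\ge a\rho(g)$ for all $g\ge0$. Since $\langle Q,\Phi\Phi^\top\rangle=0$,
\[
aD(F)\le\langle Q,FF^\top-\Phi\Phi^\top\rangle\le\|Q\|_F\,\delta .
\]
Lemma~\ref{lem:compare}(b) proves the claim for $\delta\le1$, and \eqref{eq:crude} proves it for $\delta>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
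It suffices to construct matrices $F^{(s)}\ge0$ of fixed width with $\delta=O(s^2)$ and with $d$ at least a positive multiple of $s$.

If some $H\ne0$ violates (C3), take $F^{(s)}=\Phi+sH$. For small $s$ this is non-negative, $\delta=s^2\|HH^\top\|_F$, and $d=s\|H\|_F$. We may therefore assume that no $Q$ satisfies both (C1) and (C2).

\textbf{Step 1: separation.} Let $L$ be the space of matrices $\Phi H^\top+H\Phi^\top$, where $H$ vanishes wherever $\Phi$ does. Let $\pi$ be the orthogonal projection of the symmetric matrices onto $L^\perp$. We claim that
\begin{equation}\label{eq:hull}
0\in\overline{\operatorname{conv}}\,\{\pi(gg^\top):g\ge0,\ \rho(g)=1\}.
\end{equation}
If not, strict separation gives $Q\in L^\perp$ with $g^\top Qg\ge1$ whenever $g\ge0$ and $\rho(g)=1$. Since $b_cb_c^\top\in L$, the form vanishes on the class rays. Thus $g^\top Qg\ge\rho(g)$ on $\R^N_+$, and (C1) holds. For $x\in Z_c$ and small $s>0$, the choice $g=b_c+se_x$ gives $2s(Qb_c)_x+s^2Q_{xx}\ge s$. So (C2) holds as well, a contradiction.

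\textbf{Step 2: passage to a limit.} Put $n=N(N+1)/2+1$. By \eqref{eq:hull}, Carath\'eodory's theorem and homogeneity, there are sequences $g_1^\nu,\dots,g_n^\nu\ge0$ with
\[
\sum_i\rho(g_i^\nu)=1,\qquad\pi\Big(\sum_ig_i^\nu g_i^{\nu\top}\Big)\to0 .
\]
Pass to a subsequence along which $g_i^\nu\to g_i$ for $i$ in a set $\mathcal I$, and $\|g_i^\nu\|\to\infty$ for $i\notin\mathcal I$. We may also assume that for each $i\notin\mathcal I$, a fixed class $c_i$ attains $\rho(g_i^\nu)$.

For such an $i$, write $g_i^\nu=t^\nu b_{c_i}+z^\nu+y^\nu$. As $\rho(g_i^\nu)\le1$, the vectors $z^\nu$, $y^\nu$ and $t^\nu y^\nu$ are bounded. Hence $t^\nu\to\infty$ and $y^\nu\to0$. Along a further subsequence, $z^\nu\to z_i\in V_{c_i}$ and $t^\nu y^\nu\to y_i$, where $y_i\ge0$ is supported on $Z_{c_i}$. Modulo $L$,
\[
g_i^\nu g_i^{\nu\top}\equiv t^\nu(b_{c_i}y^{\nu\top}+y^\nu b_{c_i}^\top)+(z^\nu+y^\nu)(z^\nu+y^\nu)^\top
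\longrightarrow b_{c_i}y_i^\top+y_ib_{c_i}^\top+z_iz_i^\top .
\]
Put $\bar y_c=\sum_{i\notin\mathcal I:\,c_i=c}y_i$. Taking limits, we obtain a matrix $H$ whose column $h_c$ agrees with $\bar y_c$ on $Z_c$, and such that
\begin{align}
\Phi H^\top+H\Phi^\top+\sum_{i\in\mathcal I}g_ig_i^\top+\sum_{i\notin\mathcal I}z_iz_i^\top&=0,\label{eq:flex}\\
\sum_c\|\bar y_c\|_1+\sum_{i\in\mathcal I}\rho(g_i)+\sum_{i\notin\mathcal I}\|z_i\|^2&=1.\label{eq:norm}
\end{align}

\textbf{Step 3: the encoders.} Let $z_{ci}=z_i$ if $i\notin\mathcal I$ and $c_i=c$, and let $z_{ci}=0$ otherwise. Let $F^{(s)}$ have the columns
\[
\sqrt s\,g_i\quad(i\in\mathcal I),\qquad\frac{b_c+sh_c\pm\sqrt{ns}\,z_{ci}}{\sqrt{2n}}\quad(c\le m,\ i\le n,\ \text{both signs}).
\]
They are non-negative for small $s>0$, because $b_c>0$ on $S_c$, while $h_c\ge0$ and $z_{ci}=0$ on $Z_c$. By \eqref{eq:flex},
\[
F^{(s)}F^{(s)\top}-\Phi\Phi^\top=s^2HH^\top,
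\]
so $\delta=O(s^2)$. Since $\rho=\rho_c$ near $b_c$,
\[
\rho(b_c+sh_c\pm\sqrt{ns}\,z_{ci})=s\|\bar y_c\|_1+ns\|z_{ci}\|^2+O(s^{3/2}).
\]
By \eqref{eq:norm}, $D(F^{(s)})=s+O(s^{3/2})$. Lemma~\ref{lem:compare}(a) now shows that $d$ is at least a positive multiple of $s$ for small $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anchor}}

The next lemma transfers an estimate on $m$ linear measurements of the features to the whole sample space.

\begin{lemma}\label{lem:transfer}
Let $G\in\R^{m\times N}$ satisfy $G\Phi=I$ and $\|G\|_\op\le\kappa$. Put $B=GF$ and $\eta=\kappa^2\delta$, and suppose that $\eta\le1$. Then, for every $W\in\gW_k$,
\[
\|FW^\top-\Phi\|_F\le4\eta+7.5\,\|BW^\top-I\|_F .
\]
\end{lemma}
\begin{proof}
Note that $\kappa\ge1$, since $\|\Phi\|_\op=1$. Put
\[
E=FF^\top-\Phi\Phi^\top,\quad X=BW^\top,\quad\beta=\|X-I\|_F,\quad\Pi=I-W^\top W,\quad R=F-\Phi B.
\]
We have $\|BB^\top-I\|_F=\|GEG^\top\|_F\le\eta$, and $F,B,X$ have operator norm at most $\sqrt2$. Therefore
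\[
\xi:=\|B\Pi B^\top\|_F=\|BB^\top-XX^\top\|_F\le\eta+3\beta.
\]
Since $RR^\top=(I-\Phi G)E(I-\Phi G)^\top$, we have $\|RR^\top\|_F\le(1+\kappa)^2\delta\le4\eta$. Hence
\[
\|R\Pi B^\top\|_F^2=\langle R^\top R,\Pi B^\top B\Pi\rangle\le4\eta\xi\le(\eta+\xi)^2.
\]
Finally, $FB^\top$ equals both $\Phi+EG^\top$ and $FW^\top X^\top+F\Pi B^\top$. Thus
\[
FW^\top-\Phi=EG^\top-FW^\top(X-I)^\top-\Phi B\Pi B^\top-R\Pi B^\top .
\]
The Frobenius norm of the right side is at most $\eta+\sqrt2\beta+\xi+(\eta+\xi)\le4\eta+7.5\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}(i)]
The restriction of $b_c$ to $A_c$ has squared norm $\alpha_c=\gP(A_c|c)$, and every other column of $\Phi$ vanishes on $A_c$. Let row $c$ of $G$ be this restriction divided by $\alpha_c$. Then $G\ge0$, $G\Phi=I$ and $\|G\|_\op^2=1/\alpha$. Put $\eta=\delta/\alpha$. If $\eta>1$, the claim follows from \eqref{eq:crude}, so assume that $\eta\le1$.

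We have $B=GF\ge0$ and $BB^\top=I+\Delta$, with $\|\Delta\|_F\le\eta$. Partition the coordinates into sets $\mathcal I_c$ by assigning $j$ to a class $c$ that maximizes $B_{cj}$. Put $n_c=(\sum_{j\in\mathcal I_c}B_{cj}^2)^{1/2}$. For $a\ne c$,
\[
\sum_{j\in\mathcal I_a}B_{cj}^2\le\sum_jB_{aj}B_{cj}=\Delta_{ac}.
\]
Writing $\Delta_c$ for column $c$ of $\Delta$, we obtain
\begin{equation}\label{eq:nc}
|n_c^2-1|\le\|\Delta_c\|_1\le\sqrt m\,\|\Delta_c\|.
\end{equation}
Set $W_{cj}=1_{j\in\mathcal I_c}B_{cj}/n_c$. If $n_c=0$, let row $c$ of $W$ instead select the $c$-th appended zero coordinate. By \eqref{eq:nc}, this case does not occur when $\gE(f)<\alpha^2/m$. In either case $W\in\gW_k$. Let $X=BW^\top\ge0$.

If $n_c^2\ge1/2$, then $X_{cc}=n_c$ and $X_{ac}\le\Delta_{ac}/n_c$ for $a\ne c$. Hence $\|Xe_c-e_c\|^2\le(m+2)\|\Delta_c\|^2$. If $n_c^2<1/2$, then $m\|\Delta_c\|^2>1/4$ by \eqref{eq:nc}, and
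\[
\|Xe_c-e_c\|^2\le\|B\|_\op^2+1\le3\le12m\|\Delta_c\|^2.
\]
So $\|X-I\|_F\le\sqrt{12m}\,\eta$. Lemma~\ref{lem:transfer} gives $d\le4\eta+26\sqrt m\,\eta\le30\sqrt m\,\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}(ii)]
Let $P=J/m$, $\Sigma=(I+P)/2$ and $\theta=\sqrt\varepsilon/\alpha\le1$. Take equally likely classes and $2m$ samples $x_a,x'_a$, with $\gP(x_a|c)=\alpha1_{a=c}$ and $\gP(x'_a|c)=(1-\alpha)\Sigma_{ac}$. The anchor mass is $\alpha$.

Let $B$ have the $m$ columns $\sqrt{1-\theta(m-2)/m}\,e_c$ and the $\binom m2$ columns $\sqrt{\theta/m}\,(e_a+e_c)$, $a<c$. Then $BB^\top=I+\theta P$. Put
\[
\Sigma'=\Sigma(I+\theta P)^{-1}=\tfrac12I+\big(\tfrac1{1+\theta}-\tfrac12\big)P\ge0.
\]
The target matrix and our encoder are
\[
\Phi=\begin{pmatrix}\sqrt\alpha\,I\\ \sqrt{1-\alpha}\,\Sigma\end{pmatrix},\qquad
F=\begin{pmatrix}\sqrt\alpha\,B&0\\ \sqrt{1-\alpha}\,\Sigma'B&\sqrt{\frac{(1-\alpha)\theta}{(1+\theta)m}}\,\one\end{pmatrix}.
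\]
Multiplying out, $FF^\top-\Phi\Phi^\top$ has upper left block $\alpha\theta P$, and its other blocks vanish. So $\gE(f)=\alpha^2\theta^2=\varepsilon$.

Fix $W\in\gW_k$, and put $\tilde B=(I-P)[B\ \ 0]$. Multiplying the lower block of $FW^\top-\Phi$ on the left by $I-P$ gives $\frac12\sqrt{1-\alpha}\,Y$, where $Y=\tilde BW^\top-(I-P)$. Let $\mu_j\ge0$ be the largest entry of column $j$ of $\tilde B$. Then
\[
\sum_j\mu_j^2=\frac{(m-1)^2}m\Big(1-\frac{\theta(m-2)}m\Big)+\frac{\theta(m-1)(m-2)^2}{2m^2}
\le\frac{(m-1)^2}m\Big(1-\frac{\theta(m-2)}{2m}\Big).
\]
Each column of $W$ has at most one non-zero entry, and $\|W\|_F^2=m$. By Cauchy--Schwarz and $m\ge3$,
\[
\tr(\tilde BW^\top)\le\Big(m\sum_j\mu_j^2\Big)^{1/2}\le(m-1)(1-\theta/12).
\]
Thus $\langle I-P,Y\rangle=\tr Y\le-(m-1)\theta/12$, which gives $\|Y\|_F\ge\sqrt{m-1}\,\theta/12$. Since $\alpha\le1/2$ and $m-1\ge2m/3$, we conclude that $d\ge\sqrt m\,\theta/(24\sqrt3)\ge\sqrt m\,\theta/42$.
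\end{proof}

\subsection{Proof of Theorem~\ref{thm:sufficient}}

\begin{proof}
\textbf{From \eqref{eq:star} to (C3).} Suppose that $\Phi t\ge0$ on $Z_c$. Then $e_c+st\in K$ for small $s>0$. Comparing first-order terms in \eqref{eq:star} gives
\begin{equation}\label{eq:tangent}
(Me_c)^\top t\ge\sum_{a\ne c}|t_a|.
\end{equation}
Applying this to $\pm t$ shows that
\begin{equation}\label{eq:kernel}
\Phi t=0\text{ on }Z_c\quad\Longrightarrow\quad t\in\R e_c.
\end{equation}
As $m\ge2$, the matrix $\Phi$ has rank $m$. Let $\Phi^+$ be its pseudoinverse. If $H$ is as in (C3), then $H=-\Phi H^\top(\Phi^+)^\top$, so its columns lie in the range of $\Phi$. By \eqref{eq:kernel}, $H=\Phi\diag(\lambda)$ for some $\lambda$. Then $\Phi\diag(\lambda)\Phi^\top=0$, so $H=0$.

\textbf{From \eqref{eq:star} to (C1) and (C2).} The vector $\Phi^\top\one_{Z_c}$ has zero $c$-th coordinate. By \eqref{eq:tangent}, for small $\beta>0$ we have $(Me_c-\beta\Phi^\top\one_{Z_c})^\top t\ge0$ whenever $\Phi t\ge0$ on $Z_c$. Farkas' lemma now gives a vector $u_c$, positive on $Z_c$ and zero on $S_c$, with $\Phi^\top u_c=Me_c$. Let $U=[u_1,\dots,u_m]$ and $\Pi=I-\Phi\Phi^+$, and define
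\[
Q_\lambda=U\Phi^++(\Phi^+)^\top U^\top-(\Phi^+)^\top M\Phi^++\lambda\Pi .
\]
Then $Q_\lambda\Phi=U$ and $\Phi^\top Q_\lambda\Phi=M$. So (C2) holds for every $\lambda$, and the form vanishes on the class rays.

By \eqref{eq:kernel}, $\Pi$ is positive definite on each $V_c$. Hence so is $Q_{\lambda_0}$, for some large $\lambda_0$. By Lemma~\ref{lem:local}, the points $b_c/\|b_c\|$ have open neighbourhoods in the non-negative unit sphere on which $g^\top Q_\lambda g>0$ off the class rays, for all $\lambda\ge\lambda_0$.

Let $\Omega$ be the compact complement of these neighbourhoods. If $g\in\Omega$ and $\Pi g=0$, then $g=\Phi t$ for some $t\in K$ with at least two non-zero coordinates, so $g^\top Q_{\lambda_0}g=t^\top Mt>0$. Therefore $\|\Pi g\|$ is bounded away from zero on the compact set $\{g\in\Omega:g^\top Q_{\lambda_0}g\le0\}$. For large $\lambda$, the form of $Q_\lambda$ is thus positive on all of $\Omega$. This proves (C1).

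\textbf{Case (a).} The existence of $M$ is unaffected by positive column rescaling, so assume that $\Phi$ is sufficiently scattered. The polyhedral cone $K$ is generated by finitely many non-zero vectors $p_i$ on distinct rays. We have
\[
p_i^\top(J-I)p_j=(\one^\top p_i)(\one^\top p_j)-p_i^\top p_j .
\]
For $i\ne j$ this is positive, by scattering and strict Cauchy--Schwarz. For $i=j$ it is positive unless $p_i$ is on a coordinate axis, in which case both it and $\sum_{a\ne c}|p_{ia}p_{ic}|$ vanish. So there is $\lambda>0$ with
\[
\sum_{a\ne c}|p_{ia}p_{jc}|\le\lambda\,p_i^\top(J-I)p_j\qquad\text{for all }i,j.
\]
Expanding $t\in K$ as a non-negative combination of the $p_i$ proves \eqref{eq:star} with $M=\lambda(J-I)$.

\textbf{Case (b).} Fix $a\ne c$ with separating sets $U,U'$, and put $v=\sum_{x\in U}\phi(x)$ and $v'=\sum_{x\in U'}\phi(x)$. Since $\gP(x,x')=\gP(x)\gP(x')\phi(x)^\top\phi(x')$, the vectors $v$ and $v'$ have disjoint supports. Thus $vv'^\top$ has zero diagonal. By the span conditions, there is $\lambda>0$ such that for all $t\in K$,
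\[
|t_a|\le\lambda\sum_{x\in U}|\phi(x)^\top t|=\lambda\,v^\top t,\qquad|t_c|\le\lambda\,v'^\top t.
\]
Hence $|t_at_c|\le\lambda^2\,t^\top vv'^\top t$. Symmetrize and sum over all $a\neq c$ to obtain $M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coarse}}

\begin{proof}
For each cell $\gX_i$, let column $i$ of $O$ have entries $1_{x\in\gX_i}\sqrt{\gP(x)/\gP(\gX_i)}$. Then $O\ge0$, $O^\top O=I$ and $O^\top\Phi=\bar\Phi$. In particular, $\sigma\le1$. The matrix $O^\top F$ is a non-negative encoder for the coarse model, with excess loss at most $\delta^2$. So some $W\in\gW_k$ satisfies $\|O^\top FW^\top-\bar\Phi\|_F\le C_0\delta$.

If $\delta\le\sigma^2$, apply Lemma~\ref{lem:transfer} with $G=\bar\Phi^+O^\top$ and $\kappa=1/\sigma$. It gives $d\le4\delta/\sigma^2+7.5\,C_0\delta/\sigma$. If $\delta>\sigma^2$, then \eqref{eq:crude} gives $d\le3\sqrt m\,\delta/\sigma^2$. Both bounds are at most $(4\sqrt m+8C_0)\delta/\sigma^2$.
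\end{proof}

\end{document}
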